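# A short proof of the consistency of data association for merging and splitting Brownian targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Storlie, Hannig & Lee (2011) studied the tracking of planar targets that are born, die, split and merge. They showed that their maximum likelihood estimate is almost surely equal to the correct solution once the sampling is fine enough. We give a short, self-contained proof under their conditions. Targets follow Brownian motions with drift and are seen without missed detections or false alarms, at spacings $O(1/k)$ that fill a fixed time window. The search is gated and limited to a bounded number of targets, the diffusion variances are estimated by truncated means, and the other parameter estimates lie in a compact set. We compare each competing solution directly with the correct one. Up to bounded factors, the likelihood ratio is at most a product over sampling intervals, and a parity argument shows that every interval containing an error contributes a small factor. The proof also recovers the original bound $O(k^{-1+\varepsilon})$ on this ratio.

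**AMS 2000 subject classifications:** Primary 60G35; secondary 60G17, 62M20.

**Keywords and phrases:** Brownian motion, data association, in-fill asymptotics, merging, multiple target tracking, splitting.

**Contents**

1 Introduction
2 The tracking model of Storlie, Lee, Hannig & Nychka
3 Main results: Asymptotic properties
4 Conclusions & further work
A Model likelihood
B Technical Lemmas
C Propositions
D Proof of Theorem 1
References

## 1. Introduction

Storms on radar and vortices in a turbulent flow are usually recorded as a sequence of images. After the objects, or targets, have been located in each image, one must decide which locations belong to the same target. This is the *data association* problem. Likelihood methods for it go back at least to Reid (1979), and Storlie, Lee, Hannig & Nychka (2009) proposed one that allows targets to split and merge.

Storlie, Hannig & Lee (2011), cited below as SHL, proved that this method is strongly consistent as the time between images shrinks, for Brownian targets and under the eight conditions recalled in Section 3; see also Storlie (2005). Their proof takes about 26 pages, with eight lemmas and nine propositions. It turns the correct solution into an arbitrary competitor by a chain of elementary changes. Some changes raise the likelihood, so a case analysis is needed to show that earlier changes have paid for them. This article proves the same theorem without such a chain.

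### 1.1. A first description of the argument

Call two consecutive observations of one target a *link*. For fine sampling, the gate that restricts the search excludes all false links. A competitor can then only cut true links and propose different events. In a sampling interval of length $\Delta$, each extra event costs a factor $\Delta$. Each cut also costs a factor $\Delta$, but it removes the Gaussian penalty on the displacement along that link.

In an interval with no true event, the removed penalties are worth at most about $\Delta^{-2}$. The number of targets does not change there, so a cut requires two events, and the cost is at least $\Delta^3$. In the finitely many intervals with a true event, the removed penalties are worth only $\Delta^{-o(1)}$, while any error costs at least $\Delta$. Thus every erroneous interval loses.

Two further observations justify this accounting. First, all dependence caused by splits and mergers lies in a Gaussian density of bounded dimension, which is bounded above and below. Second, truncation puts the variance estimate below the maximizer of the likelihood, and cutting links can barely raise it. Re-estimating the variance therefore gains a competitor at most a constant factor.

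### 1.2. Relation to earlier work

Several ideas used here come from SHL. They are the removal of drift and merger conditioning by absolute continuity, the exclusion of false links by the gate, the powers of $\Delta$ attached to events and links, and the separate treatment of fixed and arbitrary times. Our contribution is the interval-by-interval count and the two observations above. No lemma of SHL is assumed. We also dispense with Shepp's equivalence theorem, Lévy's modulus of continuity and the law of the iterated logarithm. Weak forms of the last two suffice, and we prove them in a few lines.

We know of no other proof of the theorem. Related work concerns different questions. Houssineau, Singh & Jasra (2017) estimate model parameters over long time horizons. Hammer, Höpfner & Berg (2019) identify particles in a branching diffusion observed at high frequency. Kunisky & Niles-Weed (2021) study maximum likelihood matching as the number of particles grows.

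Section 2 describes the model, Section 3 states the theorem, and Section 4 concludes. The likelihood and the complete proof are in the appendices.

## 2. The tracking model of Storlie, Lee, Hannig & Nychka

### 2.1. Event Model

The number of targets at time 0 is Poisson with mean $\lambda_0$. While $\nu$ targets are alive, births, deaths, splits and mergers occur at rates $\lambda_b$, $\nu\lambda_d$, $\nu\lambda_s$ and $(\nu-1)^+\lambda_m$, and the participants are chosen uniformly. A split replaces one parent by two children, and a merger replaces two parents by one child.

The rates grow linearly, so almost surely there are finitely many events in the window $[0,T]$. Their times are distinct and have continuous distributions. We number the targets $1,\dots,m$ in order of appearance and write $[\xi_i,\zeta_i]\subset[0,T]$ for the lifetime of target $i$.

### 2.2. Location Model

Given the events, the first coordinate of target $i$ is

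$$X_i(t)=X_i(\xi_i)+H_i(t-\xi_i)+\sigma G_i(t-\xi_i),\qquad \xi_i\le t\le\zeta_i, \tag{1}$$

with drift $H_i$ and random fluctuation $G_i$. Its starting point is

$$X_i(\xi_i)=\psi_i+\begin{cases}\mu_{X_0}&\text{if $i$ has no parent,}\\ \text{the average position of its parents at time }\xi_i&\text{otherwise.}\end{cases} \tag{2}$$

If the $h$th merger joins targets $p$ and $p'$ at time $\tau$, set

$$D_h=X_p(\tau)-X_{p'}(\tau)+\psi'_h. \tag{3}$$

The paths are conditioned on $D=(D_h)_h=0$. Before this conditioning, all the $G_i$, $\psi_i$ and $\psi'_h$ are independent. The noise terms are centered Gaussians with positive variances: $\sigma^2_{X_0}$, $\sigma^2_{X_s}$ or $\sigma^2_{X_m}$ for $\psi_i$, according to the origin of target $i$, and $\sigma^2_{X_d}$ for $\psi'_h$. The second coordinates $Y_i$ follow an independent model of the same form, with $\eta$ in place of $\sigma$.

### 2.3. The tracking estimate

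For each $k$ we observe the unlabeled positions of the living targets at deterministic times $0\le t_1<\dots<t_n\le T$, which depend on $k$. The grids fill the window, so that $t_1\to0$ and $t_n\to T$. Interval $j$ is $[t_j,t_{j+1})$. Its length is $\Delta_j$, and $\delta_k=\max_j\Delta_j$.

A *solution* $\theta$, written $(\mathcal U,\mathcal V,\mathcal P)$ in SHL, lists the targets, the events in each interval and their participants. It assigns each observation to a target, so that a target has exactly one observation at each sampling time at which it is alive. These observations form its *track*. We allow targets that start and end within one interval and are never observed. Solutions that differ only in the numbering of targets are identified. The correct solution is $\theta^*$, and its links are the *true* links.

For a link $\ell$ across interval $j$, write its displacement as $\sqrt{\Delta_j}\,(x_\ell,y_\ell)$. If $\theta$ has $N_\theta$ links, its estimate of $\sigma^2$ is

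$$\hat\sigma^2_\theta=\frac1{N_\theta}\sum_{\ell\in\theta}x_\ell^2\,\mathbf 1\Big\{x_\ell^2+y_\ell^2\le K_1\sqrt{\log\log N_\theta}\Big\}, \tag{4}$$

where $K_1>0$ is a constant. The estimate $\hat\eta^2_\theta$ has $y_\ell^2$ in front of the indicator. The other parameter estimates may also depend on $\theta$ and on the data.

Let $L_k(\theta)$ be the likelihood of Appendix A, evaluated at the estimates belonging to $\theta$. The tracking estimate $\hat\theta_k$ maximizes $L_k$ over the admissible solutions of Condition 8 below.

## 3. Main results: Asymptotic properties

We keep the numbering of the conditions in SHL.

**Condition 1.** $\delta_k=O(k^{-1})$.

**Condition 2.** The events follow the model of Section 2.1.

**Condition 3.** Each drift has the form $H_i(t)=\int_0^th_i(s)\,ds$, with $h_i$ locally square integrable.

**Condition 4.** Each $G_i$ is a standard Brownian motion.

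**Condition 5.** The likelihood is the driftless approximation given in Appendix A.

**Condition 6.** The estimates of the $\lambda$'s, the initial means and the noise variances lie in a fixed compact set on which all $\lambda$'s and variances are positive.

**Condition 7.** All targets share the variances $\sigma^2,\eta^2>0$, which are estimated by (4).

**Condition 8.** A solution is *admissible* if it has fewer than $M$ targets and each of its links has squared displacement at most $K_2/\log k$. Here $m<M<\infty$, and $K_2>0$ is a constant. The bound on displacements is called the *gate*.

**Theorem 1** (Storlie, Hannig & Lee). *Assume the setting of Section 2 and Conditions 1–8. Almost surely, $\hat\theta_k=\theta^*$ for all sufficiently large $k$. More precisely, almost surely $\theta^*$ is admissible for large $k$ and, for every $\varepsilon>0$,*

$$\max_{\theta\ne\theta^*\ \mathrm{admissible}}\frac{L_k(\theta)}{L_k(\theta^*)}=O(k^{-1+\varepsilon}). \tag{5}$$

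*Remark 1.* The first assertion is Theorem 1 of SHL, and (5) is their bound (A44). Since $m$ is random, we prove the result on the event $\{m<M\}$ for each integer $M$. A countable union then allows $M$ to depend on the realization.

*Remark 2.* That the grids fill the window is implicit in SHL, whose proof takes the number of links to be at least of order $k$. Their Lemma 6 also takes it to be at most of order $k$, which Condition 1 does not imply. We need no upper bound. The grids may be irregular and need not be nested.

*Remark 3.* One may read Condition 6 as also clipping (4) to a compact subinterval of $(0,\infty)$ that contains the true value. The theorem holds for that version too; see the note after Lemma 3.

## 4. Conclusions & further work

Under Conditions 1–8, consistency follows from counting events and cut links in each sampling interval. The count uses the fact that every living target is observed and every observation is a target. Missed detections and false alarms would break the parity argument, and we do not treat them. SHL also suggest that the gate in Condition 8 is unnecessary. Our proof uses it, as theirs does.

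## Appendix A: Model likelihood

The likelihood, given by equations (A1)–(A5) of SHL, is the product of an event density and two location densities. Write $\phi(\cdot\,;v)$ for the $\mathcal N(0,v)$ density and $\pi(u;\lambda)=e^{-\lambda}\lambda^u/u!$.

Let $\nu_j$ be the number of observations at time $t_j$. Let $U_{a,j}$ be the number of events of type $a\in\{b,d,s,m\}$ that $\theta$ places in interval $j$. The *event density* is

$$\pi(\nu_1;\lambda_0)\prod_j\prod_a\pi(U_{a,j};\bar\lambda_{a,j}\Delta_j)\,p_{a,j}^{\,U_{a,j}}. \tag{A1}$$

Here $\bar\lambda_{b,j}=\lambda_b$, and $\bar\lambda_{a,j}=\nu_j\lambda_a$ for the other types. The selection probabilities are $p_{b,j}=1$, $p_{d,j}=p_{s,j}=1/\nu_j$ and $p_{m,j}=1/\binom{\nu_j}2$. A selection probability is zero if there is nothing to select, and $0^0=1$.

The *location density* of the $x$-coordinates is computed in a working model. This is (1)–(3) with the targets and events of $\theta$, with $H_i=0$, with the initial targets starting at $t_1$, and with every event at the midpoint of its interval. The location density is the conditional density, given $D=0$, of the observed $x$-coordinates in that model. The $y$-coordinates are treated in the same way.

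## Appendix B: Technical Lemmas

Besides the Borel–Cantelli lemma, we use three classical facts about a standard Brownian motion $B$.

* **Cameron–Martin.** If $H(t)=\int_0^th$ with $h\in L^2[0,T]$, then $H+\sigma B$ and $\sigma B$ have equivalent laws on $C[0,T]$ (Mörters & Peres, 2010, Section 1.4).
* **Points are polar.** A planar Brownian motion started away from the origin almost surely never hits it (see Wendel, 1977).
* **Doob's inequality.** $\mathrm E\sup_{s\le t}B(s)^4\le 3(4/3)^4t^2$ (see Mörters & Peres, 2010).

In Appendices B and C we fix a history of events with $1\le m<M$ whose event times are distinct, lie in $(0,T)$ and avoid all the grids. We work under the *reference law*, which is (1)–(2) with no drift and no conditioning on $D$. Appendix D transfers the result to the actual model.

"Eventually" means almost surely for all large $k$, uniformly in $j$ and $\theta$. The letter $C$ denotes finite constants that may depend on the realization, but not on $k$, $j$ or $\theta$.

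For large $k$, every true event lies in $(t_1,t_n)$, each interval contains at most one, and every true target is observed. Let $N=N_{\theta^*}$. Lifetimes have positive length, so Condition 1 gives $N\ge k/C$. For each $k$, the $N$ pairs $(x_\ell,y_\ell)$ of the true links are independent with law $\mathcal N(0,\sigma^2)\otimes\mathcal N(0,\eta^2)$. Put

$$Q_j=\sum_{\ell\in\theta^*\text{ across }j}\Big(\frac{x_\ell^2}{2\sigma^2}+\frac{y_\ell^2}{2\eta^2}\Big).$$

**Lemma 1 (Increments).** *Let $\varepsilon>0$. Eventually,*

*(a) $Q_j\le(2+\varepsilon)\log(1/\Delta_j)$ for every interval $j$;*

*(b) $Q_j\le\varepsilon\log(1/\Delta_j)$ for every interval $j$ containing a true event.*

*Proof.* (a) Choose $\rho<1$ with $\alpha=\rho(2+\varepsilon)>2$. Since $Q_j$ is a sum of at most $m$ independent standard exponential variables, $\mathrm Ee^{\rho Q_j}\le(1-\rho)^{-m}$. Markov's inequality gives

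$$\sum_jP\{Q_j>(2+\varepsilon)\log(1/\Delta_j)\}\le C\sum_j\Delta_j^\alpha\le CT\delta_k^{\alpha-1}.$$

This is summable in $k$, so Borel–Cantelli applies.

(b) Fix an event time $\tau$ and a target $i$ with $\tau\in[\xi_i,\zeta_i]$. For $r\ge1$ let $W_r$ be the supremum of $|X_i(t)-X_i(\tau)|$ over $t\in[\xi_i,\zeta_i]$ with $|t-\tau|\le2^{-r}$. Doob's inequality on each side of $\tau$ gives $\mathrm EW_r^4\le C4^{-r}$. Thus $\sum_r(2^rW_r^2/r)^2$ has finite mean, and $2^rW_r^2=o(r)$ almost surely.

If a link $\ell$ of target $i$ crosses an interval that contains $\tau$, and $2^{-r-1}<\Delta_j\le2^{-r}$, then

$$x_\ell^2\le8\cdot2^rW_r^2=o(\log(1/\Delta_j)).$$

The same holds for $y_\ell$, and there are finitely many pairs $(\tau,i)$. ∎

**Lemma 2 (Gate).** *Eventually $\theta^*$ is admissible, and every link of every admissible solution is true.*

*Proof.* By Lemma 1(a), a true link has squared displacement at most $C\Delta_j\log(1/\Delta_j)=O(k^{-1}\log k)$. Hence it passes the gate.

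Take targets $i<i'$ whose lifetimes intersect. At time $\xi_{i'}$ the difference of their positions is almost surely nonzero, because it contains the independent Gaussian summand $\psi_{i'}$. While both are alive, the difference then moves as a planar Brownian motion with rescaled axes, so it never vanishes.

The graphs $\{(t,X_i(t),Y_i(t)):\xi_i\le t\le\zeta_i\}$ are therefore disjoint compact sets, and their mutual distances are at least some $\gamma>0$. A false link that passes the gate would give $\gamma^2\le\delta_k^2+K_2/\log k$, which fails for large $k$. ∎

An admissible solution thus keeps all true links except for some number $c$ that it *cuts*. In any solution, the number of links is the number of observations minus the number of observed targets. Hence $c<M$.

**Lemma 3 (Variance estimates).** *Almost surely $\hat\sigma_\theta^2\to\sigma^2$ uniformly over admissible $\theta$. Eventually, every admissible $\theta$ satisfies*

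$$\prod_{\ell\in\theta^*}\phi(x_\ell;\hat\sigma^2_\theta)\le e^M\prod_{\ell\in\theta^*}\phi(x_\ell;\hat\sigma^2_{\theta^*}). \tag{A2}$$

*The same statements hold for $y_\ell$ and $\hat\eta^2_\theta$.*

*Proof.* Write $s=\hat\sigma^2_{\theta^*}$ and $s'=\hat\sigma^2_\theta$. For integers $u\ge1$ let

$$v=\frac1N\sum_{\ell\in\theta^*}x_\ell^2,\qquad v_u=\frac1N\sum_{\ell\in\theta^*}x_\ell^2\,\mathbf 1\{x_\ell^2+y_\ell^2\le u\}.$$

These averages have fourth central moments $O(N^{-2})=O(k^{-2})$. By Markov's inequality and Borel–Cantelli, they converge almost surely to their means. The mean of $v$ is $\sigma^2$, and that of $v_u$ tends to $\sigma^2$ as $u\to\infty$.

Cutting links removes terms from the sum in (4) and lowers its threshold. The threshold still eventually exceeds any fixed $u$. Therefore

$$v_u-\frac{Mu}N\le s'\le\frac N{N-c}\,s,\qquad s\le v. \tag{A3}$$

Letting $k\to\infty$ and then $u\to\infty$ proves the uniform convergence.

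The function $\Lambda(z)=\sum_{\ell\in\theta^*}\log\phi(x_\ell;z)=-\frac N2\{\log(2\pi z)+v/z\}$ increases on $(0,v]$. If $s'\le s$, then $\Lambda(s')\le\Lambda(s)$ because $s\le v$. If $s'>s$, we drop the logarithmic term and use (A3) to get

$$\Lambda(s')-\Lambda(s)\le\frac{Nv}2\Big(\frac1s-\frac1{s'}\Big)\le\frac{cv}{2s}.$$

This is eventually at most $M$, since $v/s\to1$. ∎

The proof of (A2) needs only the uniform convergence, the bound $s'\le sN/(N-c)$, and the fact that $s\le v$ whenever $s'<s$. All three survive the clipping in Remark 3.

## Appendix C: Propositions

Let $e_j$ and $e_j^*$ be the numbers of events that $\theta$ and $\theta^*$ place in interval $j$. For a link $\ell$ across interval $j$, the density of its displacement at the estimates of $\theta$ is

$$g_\ell(\theta)=\Delta_j^{-1}\,\phi(x_\ell;\hat\sigma^2_\theta)\,\phi(y_\ell;\hat\eta^2_\theta).$$

The first proposition shows that, up to constants, the likelihood depends only on these quantities.

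**Proposition 1 (Factorization).** *Eventually, every admissible $\theta$ satisfies*

$$L_k(\theta)\le C\prod_j\Delta_j^{e_j}\prod_{\ell\in\theta}g_\ell(\theta).$$

*For $\theta=\theta^*$ the reverse inequality holds with $1/C$ in place of $C$.*

*Proof.* Call a quantity *of order one* if it lies in $[1/C,C]$. By Condition 6 and Lemma 3, all rate and variance estimates are of order one.

*Event density.* Each event starts or ends a target, so $\theta$ has at most $2M$ events. Also $\nu_j<M$ and $\sum_j\Delta_j\le T$. The exponentials in (A1) thus have a product of order one. Apart from $\prod_j\Delta_j^{e_j}$, boundedly many other factors differ from 1, and each is zero or of order one. None is zero for $\theta^*$, because a true event is alone in its interval, so the targets it ends are alive at $t_j$.

*Location density.* Consider the working model of $\theta$, with its parameters held fixed. Let $I$ be the vector of $x$-displacements along links, and let $F$ be the vector of first $x$-coordinates of the nonempty tracks. Passing from the observed coordinates to $(I,F)$ is a linear map with determinant $\pm1$. With brackets denoting densities, the location density is

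$$[I]\cdot\frac{[F,D\mid I]}{[D]}, \tag{A4}$$

evaluated at the observed $I$ and $F$ and at $D=0$. The coordinates of $I$ are independent, so $[I]$ is the product of the $x$-densities of the links. It remains to show that the fraction is of order one.

Split the Brownian motion of each observed target at its first and last observation times. Collect the increments over the middle pieces in a vector $S$, and those over the end pieces in a vector $E$. An unobserved target has lifetime zero under the midpoint rule and contributes nothing. Let $\psi$ collect all the noise terms in (2) and (3). Then $I$, $E$ and $\psi$ are independent, and $S$ is a function of $I$. Unwinding (1)–(3) gives

$$(F,D)=\mu_{X_0}a+A\psi+A'S+A''E.$$

The vector $a$ and the matrices $A,A',A''$ depend only on the genealogy and on which targets are observed. With fewer than $M$ targets, they range over a finite set that does not depend on $k$.

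The matrix $A$ has full row rank. Indeed, with parents numbered before children, the noise in $F_i$ is $\psi_i$ plus a combination of earlier $\psi_{i'}$, and $\psi'_h$ occurs only in $D_h$. The eigenvalues of $A\,\mathrm{Cov}(\psi)A^\top$ are therefore of order one. The terms in $S$ and $E$ add bounded positive semidefinite matrices to this covariance, since their coordinates are Brownian increments over times at most $T$.

Hence the law of $(F,D)$ given $I$ and the law of $D$ are both Gaussian, of bounded dimension, with covariance eigenvalues of order one. The observed $F$ and $S$ are bounded because the true paths are bounded. So the means of these laws and the points of evaluation are bounded, and both densities in the fraction in (A4) are of order one. The same argument applies to the $y$-coordinates. ∎

The second proposition contains all the combinatorics. Let $c_j$ be the number of true links across interval $j$ that $\theta$ cuts, and set

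$$w_j=e_j-e_j^*+c_j.$$

**Proposition 2 (Counting).** *Eventually, every admissible $\theta$ has the following properties.*

*(a) $w_j\ge c_j$ for all $j$.*

*(b) If $c_j\ge1$ and $e_j^*=0$, then $w_j\ge3$.*

*(c) If $w_j=0$ for all $j$, then $\theta=\theta^*$.*

*Proof.* Every event changes the number of living targets by $\pm1$. Thus $e_j$ and $e_j^*$ both have the parity of $\nu_{j+1}-\nu_j$. Since $e_j^*\le1$, we get $e_j\ge e_j^*$, which is (a).

By Lemma 2, a cut ends a track of $\theta$, so it forces $e_j\ge1$. If $e_j^*=0$, parity gives $e_j\ge2$, which proves (b).

In (c) we have $c_j=0$ and $e_j=e_j^*\le1$ for all $j$. An unobserved target needs two events in one interval, so $\theta$ has none. It has the same links as $\theta^*$, hence the same tracks. Finally, a lone event is determined by the tracks that stop and start at its interval. Their numbers are $(0,1)$ for a birth, $(1,0)$ for a death, $(1,2)$ for a split and $(2,1)$ for a merger. ∎

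## Appendix D: Proof of Theorem 1

Condition on the history of events, which almost surely has the properties required of the event times in Appendix B. If $m=0$, there are no observations. Any solution other than the empty one then contains a death, split or merger in an interval with $\nu_j=0$, so it has likelihood zero. We may therefore assume $1\le m<M$.

The law of the paths is absolutely continuous with respect to the reference law. For the drifts this is the Cameron–Martin theorem. For the mergers, Bayes' formula shows that conditioning on $D=0$ multiplies the law by a density proportional to

$$\prod_{\text{mergers}}\phi\big(X_p(\tau)-X_{p'}(\tau);\sigma^2_{X_d}\big),$$

and likewise for $y$. The theorem is an almost sure statement about the paths, so it suffices to prove it under the reference law.

Fix $0<\varepsilon<1/4$. By Lemma 2 and Proposition 1, eventually $\theta^*$ is admissible, $L_k(\theta^*)>0$, and every admissible $\theta$ satisfies

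$$\frac{L_k(\theta)}{L_k(\theta^*)}\le C\prod_j\Delta_j^{e_j-e_j^*}\cdot\prod_{\ell\in\theta^*}\frac{g_\ell(\theta)}{g_\ell(\theta^*)}\cdot\prod_{\ell\text{ cut}}\frac1{g_\ell(\theta)}.$$

By Lemma 3, the middle product is at most $e^{2M}$. By the uniform convergence in that lemma, a cut link across interval $j$ eventually satisfies

$$\frac1{g_\ell(\theta)}\le C\Delta_j\exp\Big\{(1+\varepsilon)\Big(\frac{x_\ell^2}{2\sigma^2}+\frac{y_\ell^2}{2\eta^2}\Big)\Big\}.$$

There are fewer than $M$ cuts, so

$$\frac{L_k(\theta)}{L_k(\theta^*)}\le C\prod_jR_j,\qquad R_j=\Delta_j^{w_j}\exp\big\{(1+\varepsilon)Q_j\mathbf 1\{c_j\ge1\}\big\}. \tag{A5}$$

By Proposition 2(a), $w_j\ge0$, and $R_j=1$ when $w_j=0$. When $w_j\ge1$ there are three possibilities.

1. If $c_j=0$, then $R_j\le\Delta_j$.
2. If $c_j\ge1$ and $e_j^*=1$, then Lemma 1(b) gives $R_j\le\Delta_j^{1-\varepsilon(1+\varepsilon)}$.
3. If $c_j\ge1$ and $e_j^*=0$, then Proposition 2(b) and Lemma 1(a) give $R_j\le\Delta_j^{3-(2+\varepsilon)(1+\varepsilon)}$.

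In each case $R_j\le\delta_k^{1-4\varepsilon}<1$. If $\theta\ne\theta^*$, Proposition 2(c) provides at least one interval with $w_j\ge1$. Hence (A5) is at most

$$C\delta_k^{1-4\varepsilon}=O(k^{-1+4\varepsilon}),$$

uniformly over admissible $\theta\ne\theta^*$. Taking $\varepsilon$ through a sequence that tends to zero proves (5). In particular, $\theta^*$ is eventually the unique admissible maximizer of $L_k$. ∎
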